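\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A student pays only for what its teacher can hide:\\
Minimax rates for learning using privileged information and distillation}
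\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many labels are needed to
transfer knowledge from a teacher class to a student class when unlabeled
data are plentiful. One formula covers both learning using privileged
information (LUPI) and distillation. With $n$ labels, the minimax excess risk
of the student is $\Gamma_n/n$, where $\Gamma_n$ measures how well the student
class can fit random labels on a set that the teacher class shatters. This
holds for every binary teacher class and every symmetric convex one, and it
extends to imperfect teachers. The student class is arbitrary for
classification, and is any symmetric convex class for least squares or
logistic regression. Neither class has to be learnable, and the student need
not agree with the teacher. A single bagged teacher is nearly optimal for all
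students at once, because its mistakes can be partitioned into a few shattered
sets.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to train a restricted model, the student, is to first train a
stronger model, the teacher, and let it supervise the student on unlabeled
data. Only the student is deployed. The hope is that it reaches the best
performance available in its class with far fewer labels than it would need on
its own.

The teacher can be stronger in two ways. In \emph{learning using privileged
information (LUPI)}~\citep{VV09}, it reads features $z$ that accompany the
regular features $x$ during training only. In
\emph{distillation}~\citep{HVD15}, it reads the same features but comes from a
larger class. \citet{LBSV16} observed that the two can be treated together,
and we do so here.

The main theoretical promise of a teacher is a faster rate. \citet{VV09}
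argued that it can improve the excess risk from $1/\sqrt n$ to $1/n$, and
\citet{LBSV16} postulated rates $n^{-\alpha}$ with $1/2\le\alpha\le1$.
\citet{Wang19} pointed out that neither the conditions for such an
acceleration nor the right learning method were known. That work gave a
sufficient condition for linear predictors, building on the optimistic rates
of \citet{SST10}: the best student should have small loss and should agree
with the teacher, where agreement is measured on unlabeled data. This leaves
out the typical situation in which every student is much worse than the
teacher. It also leaves open what is necessary.

\paragraph{Our contributions}
We give a necessary and sufficient condition, together with a method. Suppose
that some teacher in a class $\cG$ explains the labels, and that the learner
has $n$ labeled examples, knows the input distribution, and must output a
student from a class $\cH$. Theorems~\ref{thm:upper} and~\ref{thm:lower} show
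that, up to logarithmic factors, the minimax excess risk for classification is
\begin{align}\label{e:intro}
\frac1n\ \sup_{\substack{T\text{ shattered by }\cG\\ |T|\le n}}\
\E\sup_{h\in\cH}\sum_{i\in T}\sigma_i h(x_i),
\end{align}
where the $\sigma_i$ are random signs. The teacher class thus matters only
through the sets it shatters, and the student class only through its
Rademacher complexity on those sets. The same theorems cover real-valued
teachers, imperfect teachers, and the least squares and logistic losses.

Three consequences illustrate the formula. For linear predictors with norm
bounds $B_w\le B_v$ on the student and the teacher, the rate is $B_vB_w/n$,
however large the loss of the best student is. For LUPI with VC classes of
dimensions $d_\cH\le d_\cG\le n$, it is $\sqrt{d_\cG d_\cH}/n$, so the student
converges faster than its own teacher. For LUPI with nonparametric classes,
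the exponents of the teacher and the student add until they reach $1$, and
every exponent between $1/2$ and $1$ occurs.

The main step is a structural property of bagging (Lemma~\ref{lem:partition}).
For any binary class that explains the labels, the mistakes of a majority of
$O(\log n)$ empirical risk minimizers on the sample can be partitioned into
$O(\log^2n)$ shattered sets. This describes where the teacher errs, and it
remains informative when the teacher errs on a constant fraction of the
inputs.

\paragraph{Notations}
We write $\Lambda=\log(en)$. The symbols $c,C$ denote positive constants that
may change between occurrences. They depend at most on the curvature $\kappa$
of the loss, defined in Section~\ref{sec:setup}, and $\asymp$ denotes equality
up to constant factors. The vector $\sigma$ has independent uniform $\pm1$
entries. We write $Pf$ for the mean of $f$ under $P$, and $\norm{\cdot}$ for
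the Euclidean norm. A class is symmetric if it contains $-f$ along with $f$.
The worst-case Rademacher complexity is
$\Rad_k(\cH)=\sup_{\omega_1,\dots,\omega_k}\frac1k\E\sup_{h\in\cH}\sum_i\sigma_ih(\omega_i)$.
As usual, we assume that suprema are measurable and that the minima we use are
attained.

\subsection{A brief review on shattering}
\label{sec:review}

A class $\cF$ of real functions \emph{shatters} points
$\omega_1,\dots,\omega_k$ \emph{at scale} $\gamma$ if for every
$\sigma\in\{\pm1\}^k$ some $f\in\cF$ has $f(\omega_i)=\gamma\sigma_i$ for all
$i$. For a $\pm1$-valued class and $\gamma=1$ this is the usual notion. The
class \emph{$t$-separates} the points if there are levels $a_1,\dots,a_k$ such
that for every $\sigma$ some $f_\sigma\in\cF$ has
$f_\sigma(\omega_i)\ge a_i+t$ when $\sigma_i=1$ and
$f_\sigma(\omega_i)\le a_i$ when $\sigma_i=-1$. This second notion, also
called fat-shattering, controls covering numbers.

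\begin{lem}[{\citealp[Theorem~1]{MV03}}]\label{lem:MV}
There are absolute constants $c,C>0$ with the following property. Let $\cF$ be
bounded by $1$, let $0<t<1$, and suppose that $\cF$ does not $ct$-separate any
set of more than $d$ points. Then for every probability measure $\nu$, the
class $\cF$ has a $t$-net in $L_2(\nu)$ of size at most $(2/t)^{Cd}$.
\end{lem}

For the classes we consider, separation implies shattering.

\begin{lem}\label{lem:exact}
Let $\cF$ $t$-separate $\omega_1,\dots,\omega_k$, where $t>0$. If $\cF$ is
$\pm1$-valued, it shatters these points at scale $1$. If $\cF$ is symmetric
and convex, it shatters them at scale $t/2$.
\end{lem}
\begin{proof}
The first claim is immediate. For the second,
$g_\sigma=(f_\sigma-f_{-\sigma})/2$ belongs to $\cF$ and satisfies
$\sigma_ig_\sigma(\omega_i)\ge t/2$. For $u\in\R^k$, taking $\sigma$ to be the
signs of $u$ gives $\sum_iu_ig_\sigma(\omega_i)\ge\frac t2\sum_i|u_i|$.
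Comparing support functions, the convex hull of the vectors
$(g_\sigma(\omega_i))_i$ contains $[-t/2,t/2]^k$.
\end{proof}

We also use the contraction inequality~\citep{LT91}: if $V\subset\R^k$ is
bounded and $w_1,\dots,w_k$ are $1$-Lipschitz, then
$\E\sup_{u\in V}\sum_i\sigma_iw_i(u_i)\le\E\sup_{u\in V}\sum_i\sigma_iu_i$.

\section{Learning with a teacher class and unlabeled data}
\label{sec:setup}

An input $\omega=(x,z)$ ranges over a set $\Omega$, and its label $y$ lies in
$\cY\subset[-1,1]$. The teacher class $\cG$ and the student class $\cH$
consist of functions from $\Omega$ to $[-1,1]$. In LUPI the students depend on
$x$ only, and in distillation $z=x$. The general analysis does not distinguish
these cases. We consider two kinds of teachers.
\begin{itemize}
\item \emph{Binary teachers:} $\cY=\{\pm1\}$, and $\cG$ is any class of
$\pm1$-valued functions.
\item \emph{Real teachers:} $\cY=[-1,1]$, and $\cG$ is symmetric and convex.
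\end{itemize}
The only assumption on the distribution $P$ of $(\omega,y)$ is that
\begin{align}\label{e:teacher}
\inf_{g\in\cG}\E\,(g(\omega)-y)^2\le\eta .
\end{align}
To avoid rounding issues, we take $\eta=0$ or $\eta\ge1/n$ throughout.

The student is evaluated by a loss $\ell(a,y)=\phi(a)-ay$, again of two kinds.
Either kind may be combined with either kind of teacher.
\begin{itemize}
\item \emph{Linear loss:} $\phi=0$, and $\cH$ is arbitrary. We set $\kappa=0$.
For binary $a$ and $y$, this is twice the $0$-$1$ loss minus $1$.
\item \emph{Curved loss:} $\phi(0)=\phi'(0)=0$ and $0<\kappa\le\phi''\le1$ on
$[-1,1]$, and $\cH$ is symmetric and convex. Up to terms free of $a$, the
choice $\phi(a)=a^2/2$ gives $\frac12(a-y)^2$, and $\phi(a)=\log\cosh a$ gives
the logistic loss $\log(1+e^{-2ay})$ for $y=\pm1$.
\end{itemize}
Let $L(h)=\E\,\ell(h(\omega),y)$ and $\cE(h)=L(h)-\inf_{\cH}L$. A learner
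receives $n$ i.i.d.\ examples $(\omega_i,y_i)$ and the distribution of
$\omega$, and outputs $\hat h\in\cH$. The minimax excess risk is
\begin{align*}
M_n=\inf_{\text{learners}}\ \sup_{P\text{ satisfying }\eqref{e:teacher}}\
\E\,\cE(\hat h).
\end{align*}
Knowing the distribution of $\omega$ idealizes a large unlabeled sample, as
the agreement regularizer of \citet{Wang19} does. Our upper bound also covers
finite unlabeled samples.

Random labels can be compatible with~\eqref{e:teacher} for two reasons: the
teacher class can produce them, or they fit within its error budget.

\begin{dfn}\label{dfn:Gamma}
Let $T=(\omega_1,\dots,\omega_k)$ be a tuple of $k\le n$ inputs, with
repetitions allowed, and let $\gamma\in\cY$ be positive. We call $T$
\emph{admissible at scale $\gamma$} if $\cG$ shatters $T$ at scale $\gamma$,
or if $\gamma^2k\le\eta n$. Define
\begin{align*}
\Fit(\gamma,T)&=\E\sup_{h\in\cH}\sum_{i=1}^k
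\big[\gamma\sigma_ih(\omega_i)-\phi(h(\omega_i))\big],\\
\Gamma_n&=\sup\{\Fit(\gamma,T):\ T\text{ is admissible at scale }\gamma\}.
\end{align*}
\end{dfn}

In words, $\Fit(\gamma,T)$ is the total loss that the student class saves,
relative to predicting $0$, by fitting the random labels $\gamma\sigma_i$.
Every subtuple of an admissible tuple is admissible at the same scale. For
binary teachers, linear loss and $\eta=0$, the ratio $\Gamma_n/n$
is~\eqref{e:intro}.

\section{Analysis for general teacher and student classes}
\label{sec:general}

\subsection{Learning the teacher}
\label{sec:teacher}

Let $K$ be the smallest odd integer that is at least $32\Lambda$, and let
$b=\lfloor n/(2K)\rfloor$. We assume $n\ge2K$. Otherwise $n$ is bounded, and
any student satisfies the bound of Theorem~\ref{thm:upper}.

A \emph{bag} $A$ is a sequence of $b$ independent uniform indices from
$\{1,\dots,n\}$. Let $g_A\in\cG$ minimize $\sum_{i\in A}(g(\omega_i)-y_i)^2$,
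with ties broken by any fixed rule that depends only on the examples in the
bag. Draw independent bags $A_1,\dots,A_K$, and define the teacher and its
residual by
\begin{align*}
\hat g(\omega)=\operatorname{median}\big(g_{A_1}(\omega),\dots,g_{A_K}(\omega)\big),
\qquad r(\omega,y)=y-\hat g(\omega).
\end{align*}
We write $r_i=r(\omega_i,y_i)$, and identify a set of indices with the tuple
of its inputs. Let $Q=\min_{g\in\cG}\sum_{i=1}^n(g(\omega_i)-y_i)^2$.
By~\eqref{e:teacher}, $\E Q\le\eta n$.

Fix the sample. For $0<\gamma\le2$ and $s\in\{\pm1\}$, define the \emph{hard
set}
\begin{align*}
D_{\gamma,s}=\Big\{i:\ \Pr_A\big[s\,(y_i-g_A(\omega_i))\ge\gamma\big]\ge\tfrac14\Big\}.
\end{align*}
This set does not depend on the bags actually drawn. We can therefore study
all of its subsets without paying for a union bound.

\begin{lem}\label{lem:hard}
Every nonempty $S\subset D_{\gamma,s}$ with $|S|\ge8Q/\gamma^2$ has a subset
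of size at least $c|S|/K$ that is shattered by $\cG$. The scale is $1$ for
binary teachers and $c_0\gamma$ for real teachers, where $c_0\in(0,1/4]$ is an
absolute constant.
\end{lem}
\begin{proof}
For $g\in\cG$, let $f_g(i)=0$ for $i\notin S$, and
\begin{align*}
f_g(i)=\min\Big\{1,\ \big(s\,(y_i-g(\omega_i))\big)_+^2/\gamma^2\Big\}
\qquad\text{for }i\in S .
\end{align*}
Let $\rho=b|S|/n$ be the expected number of entries of a bag that lie in $S$.
The definitions of $D_{\gamma,s}$ and of $g_A$ give, respectively,
\begin{align*}
\E_A\Big[\frac bn\sum_{i=1}^nf_{g_A}(i)\Big]\ge\frac\rho4,
\qquad
\E_A\Big[\sum_{i\in A}f_{g_A}(i)\Big]\le\frac bn\cdot\frac Q{\gamma^2}\le\frac\rho8 .
\end{align*}
Write $A=(I_1,\dots,I_b)$. Subtracting and then symmetrizing, we get
\begin{align}\label{e:sym-teacher}
\frac\rho8\le\E\sup_{g\in\cG}\Big[\frac bn\sum_{i=1}^nf_g(i)-\sum_{j=1}^bf_g(I_j)\Big]
\le2\,\E\sup_{g\in\cG}\sum_{j=1}^b\sigma_jf_g(I_j).
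\end{align}

Condition on $A$, and let $b_S$ be the number of its entries in $S$. If
$b_S>0$, apply Lemma~\ref{lem:MV} with $t=1/32$ to the empirical measure of
these entries. It gives a net of size at most $e^{Cd}$. Here $d$ is the
largest size of a subset of $S$ that is $t_0$-separated by $\{f_g\}$, and
$t_0\le1$ is an absolute constant. Replacing $f_g$ by a nearest element of the
net changes the last sum in~\eqref{e:sym-teacher} by at most $b_S/32$. The
expected maximum over the net is at most $C\sqrt{b_Sd}$. Since $\E b_S=\rho$,
\begin{align*}
\frac\rho8\le\frac\rho{16}+C\sqrt{\rho d}.
\end{align*}
Hence $d\ge c\rho\ge c|S|/K$.

Finally, $f_g(i)$ is a monotone, $(2/\gamma)$-Lipschitz function of
$g(\omega_i)$. A set that is $t_0$-separated by $\{f_g\}$ is therefore
$(t_0\gamma/2)$-separated by $\cG$. Lemma~\ref{lem:exact} completes the proof,
with $c_0=t_0/4$.
\end{proof}

The next lemma is the only property of the teacher that we need. Set $J=1$ for
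binary teachers and $J=\Lambda$ for real teachers. When $\eta=0$ we have $Q=0$
almost surely, and we read $Q/(\eta n)$ as $0$.

\begin{lem}\label{lem:partition}
Given the sample, with probability at least $1-n^{-2}$ over the bags, the set
$\{i:|r_i|\ge n^{-2}\}$ can be partitioned into at most
\begin{align*}
N=CJ\Big(\Lambda^2+\frac Q{\eta n}\Big)
\end{align*}
parts, such that each part $T$ is admissible at some scale $\gamma_T$, and
$|r_i|\le C_0\gamma_T$ for all $i\in T$. Here $C_0$ is an absolute constant,
and $\E N\le CJ\Lambda^2$.
\end{lem}
\begin{proof}
Let $\gamma$ range over the powers of two in $(n^{-2}/2,\,2]$. There are at
most $2\log_2n+3$ of them. The sets
$S_{\gamma,s}=\{i:\gamma\le sr_i<2\gamma\}$ are disjoint and cover the set in
question. For binary teachers, only $\gamma=2$ occurs.

If $sr_i\ge\gamma$, then more than half of the bags satisfy
$s(y_i-g_{A_j}(\omega_i))\ge\gamma$. For $i\notin D_{\gamma,s}$, Hoeffding's
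inequality bounds the probability of this by $e^{-K/8}\le(en)^{-4}$. By a
union bound over $i$, $\gamma$ and $s$, with probability at least $1-n^{-2}$
we have $S_{\gamma,s}\subset D_{\gamma,s}$ for all $\gamma$ and $s$.

On this event, apply Lemma~\ref{lem:hard} repeatedly to remove shattered sets
from $S_{\gamma,s}$. Each step removes at least a fraction $c/K$ of what is
left. After at most $CK\Lambda\le C\Lambda^2$ steps, the remainder is empty or
has fewer than $8Q/\gamma^2$ elements. If it is nonempty, then $\eta n\ge1$.
In that case let $\gamma'=\min\{\gamma,1\}$, and cut the remainder into pieces
of size at most $\lfloor\eta n/\gamma'^2\rfloor$. These are admissible at
scale $\gamma'$. Since $\lfloor\eta n/\gamma'^2\rfloor\ge\eta n/(2\gamma^2)$,
at most $1+16Q/(\eta n)$ pieces are needed. Summing over $\gamma$ and $s$
proves the lemma with $C_0=2/c_0$.
\end{proof}

\subsection{Learning the student}
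\label{sec:student}

The distillation objective is
$L_{\hat g}(h)=\E_\omega\,\ell(h(\omega),\hat g(\omega))$, which requires no
labels. It is related to the true risk by
\begin{align}\label{e:bias}
L(h)-L(h')=L_{\hat g}(h)-L_{\hat g}(h')-P\big[r\,(h-h')\big].
\end{align}
We estimate the last term from the set $O$ of indices that appear in no bag.
Note that $|O|\ge n/2$. Let $P_O$ be the empirical measure of these examples.

For a function $u$ on $\Omega$, let $\bar u(\omega,y)$ be $u(\omega)$ clipped
to the interval $[-2|r|/\kappa,\,2|r|/\kappa]$, where $r=r(\omega,y)$. For the
linear loss there is no clipping, and $\bar u=u$.

\begin{thm}\label{thm:upper}
Compute the student
\begin{gather*}
\hat h=\argmin_{h\in\cH}\ \sup_{h'\in\cH}\Delta(h,h'),\\
\text{where}\qquad
\Delta(h,h')=L_{\hat g}(h)-L_{\hat g}(h')-P_O\big[r\cdot\overline{h-h'}\,\big].
\end{gather*}
Then for every $P$ satisfying~\eqref{e:teacher},
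\begin{align*}
\E\,\cE(\hat h)\le C\Lambda^5\Big(\frac{\Gamma_n}n+\frac1{n^2}\Big).
\end{align*}
The exponent $5$ decreases by $1$ for binary teachers and by $2$ for the
linear loss, so it is $2$ for classification. If $L_{\hat g}$ is replaced by
its average over $m$ independent unlabeled inputs, the bound increases by at
most $C\Rad_m(\cH)$.
\end{thm}
\begin{proof}
\emph{Step 1: reduction to an empirical process.} Let
\begin{align*}
Z=\sup_{u\in\cH-\cH}\Big\{P_O(r\bar u)-P(ru)-\frac\kappa4Pu^2\Big\}.
\end{align*}
We claim that $\cE(\hat h)\le4Z$. For the linear loss, $\hat h$ minimizes
$L_{\hat g}(h)-P_O(rh)$, and~\eqref{e:bias} gives $\cE(\hat h)\le Z$.

For a curved loss, let $h^*$ minimize $L$ over the convex class $\cH$. Strong
convexity and first-order optimality give
$\cE(h)\ge\frac\kappa2P(h-h^*)^2$. By~\eqref{e:bias}, every $h\in\cH$ satisfies
\begin{align*}
\Delta(h,h^*)\ge\cE(h)-\frac\kappa4P(h-h^*)^2-Z\ge\frac12\cE(h)-Z .
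\end{align*}
Clipping is odd, so $\Delta(h^*,h)=-\Delta(h,h^*)\le Z$ for all $h$. By the
definition of $\hat h$, we get $\Delta(\hat h,h^*)\le Z$, and the claim
follows.

\emph{Step 2: symmetrization.} For a curved loss,
\begin{align*}
|ru-r\bar u|=|r|\,\big(|u|-2|r|/\kappa\big)_+\le\frac\kappa8u^2 .
\end{align*}
Put $\mu=\kappa/16$. Using also $|\bar u|\le|u|$, we obtain for both kinds of
losses
\begin{align*}
Z&\le\sup_u\big\{(P_O-P)(r\bar u)-2\mu P\bar u^2\big\}\\
&=\sup_u\big\{(P_O-P)(r\bar u+\mu\bar u^2)-\mu(P_O+P)\bar u^2\big\}.
\end{align*}
Condition on the bags and on the examples they contain. Then $r$ is a fixed
function, and the examples in $O$ are i.i.d.\ from $P$. By Jensen's inequality
we may replace $P$ by the empirical measure of an independent copy of these
examples. Swapping an example with its copy flips the sign of their
contribution to the first term, and leaves the second term unchanged. Swapping
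at random and splitting the supremum between the two samples gives
\begin{align}\label{e:sym-student}
\E Z\le\frac4n\,\E X(O),
\end{align}
where, writing $\bar u_i=\bar u(\omega_i,y_i)$,
\begin{align*}
X(S)=\E_\sigma\sup_{u\in\cH-\cH}\sum_{i\in S}
\big[\sigma_i(r_i\bar u_i+\mu\bar u_i^2)-\mu\bar u_i^2\big].
\end{align*}
The function $X$ is subadditive over disjoint sets, and
$0\le X(S)\le2\sum_{i\in S}|r_i|$.

\emph{Step 3: one admissible set.} Let $T$ be admissible at scale $\gamma$,
with $|r_i|\le C_0\gamma$ on $T$. For the linear loss, contraction gives
\begin{align}\label{e:piece-linear}
X(T)\le2\,\E_\sigma\sup_{h\in\cH}\sum_{i\in T}\sigma_ir_ih(\omega_i)
\le2C_0\Fit(\gamma,T)\le2C_0\Gamma_n .
\end{align}
For a curved loss, let $\lambda=2C_0\gamma$, and regard
$w_i=(r_i\bar u_i+\mu\bar u_i^2)/\lambda$ as a function of $u(\omega_i)$.
Since $2\mu|\bar u_i|\le|r_i|/4$, this function is $1$-Lipschitz and satisfies
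$|w_i|\le|\bar u_i|$. Let $V$ be the restriction of $\cH$ to $T$. As
$\cH-\cH=2\cH$,
\begin{align*}
X(T)\le\E_\sigma\sup_{u\in2V}\big[\lambda\dotp\sigma{w(u)}-\mu\norm{w(u)}^2\big].
\end{align*}
Moreover, $\phi(a)\le a^2/2$ implies
$\E\sup_{v\in V}[\gamma\dotp\sigma v-\frac12\norm v^2]\le\Fit(\gamma,T)\le\Gamma_n$.
Lemma~\ref{lem:offset} in the appendix, with $\theta^2=\Gamma_n+1/n$, yields
\begin{align}\label{e:piece-curved}
X(T)\le C\Lambda^2(\Gamma_n+1/n).
\end{align}

\emph{Step 4: summing over the partition.} The event that
Lemma~\ref{lem:partition} fails contributes at most $4n\cdot n^{-2}$ to
$\E X(O)$. The indices with $|r_i|<n^{-2}$ contribute at most $2/n$. The other
indices of $O$ fall into at most $N$ sets to which Step~3 applies, and
$\E N\le CJ\Lambda^2$. Substituting~\eqref{e:piece-linear}
or~\eqref{e:piece-curved} into~\eqref{e:sym-student} proves the bound with the
stated exponents.

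With $m$ unlabeled inputs, let $Z'$ be the largest error in estimating a
difference $L_{\hat g}(h)-L_{\hat g}(h')$. Step~1 holds with $Z+Z'$ in place
of $Z$. The loss is $2$-Lipschitz in its first argument, so symmetrization and
contraction give $\E Z'\le8\Rad_m(\cH)$.
\end{proof}

\begin{rmk}
The method does not use $\eta$ or $\Gamma_n$, and the teacher $\hat g$ depends
on neither the student class nor the loss. For the linear loss, it amounts to
$O(\log n)$ empirical risk minimizations over $\cG$ and one weighted
minimization over $\cH$. Convexity and symmetry of $\cG$ enter only through
Lemma~\ref{lem:exact}. The theorem therefore holds for every class $\cG$ with
values in $[-1,1]$, provided that $2\gamma$-separation replaces shattering at
scale $\gamma$ in Definition~\ref{dfn:Gamma}.
\end{rmk}

\subsection{A matching lower bound}
\label{sec:lower}

Call an input \emph{blank} if all teachers take a common value on it, and so
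do all students. For linear predictors the origin is blank. We use such an
input to hold the probability mass that the construction does not need.

\begin{thm}\label{thm:lower}
If $\Omega$ contains a blank input, then
\begin{align*}
M_n\ge\frac{\Gamma_n}{12\,n\Lambda}.
\end{align*}
\end{thm}
\begin{proof}
Let $T=(\omega_1,\dots,\omega_k)$ be admissible at scale $\gamma$. For
$S\subset\{1,\dots,k\}$, let $F(S)$ be the value of $\Fit(\gamma,\cdot)$ on
the subtuple indexed by $S$.

Fix $S$ and draw signs $\sigma$. Put mass $p=1/(4n)$ on
$(\omega_i,\gamma\sigma_i)$ for each $i\in S$. Put the remaining mass on the
blank input, labeled by the teachers' common value. This distribution
satisfies~\eqref{e:teacher}. Indeed, if $T$ is shattered, some teacher has
error zero. Otherwise $\gamma^2k\le\eta n$, and the error is at most
$4pk\gamma^2\le\eta$ for any binary teacher, and for the real teacher $g=0$.
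The distribution of $\omega$ does not depend on $\sigma$, and
\begin{align*}
L(h)=\text{const}-p\sum_{i\in S}\big[\gamma\sigma_ih(\omega_i)-\phi(h(\omega_i))\big].
\end{align*}

Tell the learner which index produced each example, and let $S'\subset S$ be
the set of indices it sees. Then $S'$ is independent of $\sigma$, and
$\E|S'|\le|S|/4$. The signs outside $S'$ remain uniform given the learner's
information. Since $\phi\ge0$, the expectation of the sum above at $h=\hat h$
is at most $\E F(S')$. At the best student it is $F(S)$. Therefore
\begin{align}\label{e:one-step}
F(S)-\E F(S')\le4nM_n\qquad\text{for every }S.
\end{align}

Now iterate the thinning, with $S_0=\{1,\dots,k\}$ and $S_{j+1}=(S_j)'$. The
chain reaches the empty set almost surely, and $F(\emptyset)=0$. Telescoping
and using~\eqref{e:one-step},
\begin{align*}
\Fit(\gamma,T)\le4nM_n\sum_{j\ge0}\Pr[S_j\ne\emptyset]
\le4nM_n\sum_{j\ge0}\min\{1,n4^{-j}\}\le12\,n\Lambda M_n .
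\end{align*}
Taking the supremum over $\gamma$ and $T$ completes the proof.
\end{proof}

\begin{rmk}
With a blank input, the two theorems determine $M_n$ up to logarithmic factors
and an additive $\tilde O(n^{-2})$. In particular, the rate $\tilde O(1/n)$ is
attainable if and only if $\Gamma_n$ grows at most polylogarithmically. We do
not determine the best power of the logarithm. The lower bound also uses the
requirement that the output lie in $\cH$, without which a distillation method
could simply return the teacher.
\end{rmk}

\begin{rmk}
At least one logarithm is needed in Theorem~\ref{thm:upper}. Take
$q=\lfloor n^{1/4}\rfloor$ and $q^2$ disjoint blocks of $q$ inputs. Give each
input mass $p=(\log n)/(8n)$, and put the rest on a blank input. The binary
teachers equal $1$ except on at most one input per block. The students are the
indicators of the blocks, the loss is linear, and $\eta=0$. A shattered set
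meets each block at most once, so $\Gamma_n\le1$.

Let $\Pi_0$ be the law of the data when every block has a uniformly random
input labeled $-1$. Let $\Pi_j$ be the same law with this label changed to $1$
in block $j$. On data that miss some input of block $j$ we have
$\Pi_j\le q\,\Pi_0$. By negative association of multinomial counts, the
remaining data have probability at most $(1-(1-p)^n)^q=o(1)$. For uniformly
random $j$, any learner thus selects block $j$ with probability at most
$q/q^2+o(1)$. Every other choice has excess risk $2p$. Hence
$M_n\ge c(\log n)/n$ for large $n$.
\end{rmk}

\section{Analysis for distillation}
\label{sec:distill}

We first evaluate $\Gamma_n$ for linear predictors. Let $x$ and $z$ lie in the
unit ball of an infinite-dimensional Hilbert space. The teachers are
$\dotp vz$ with $\norm v\le B_v$, and the students are $\dotp wx$ with
$\norm w\le B_w$. We normalize so that $B_v,B_w,\eta\le1$.

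\begin{cor}\label{cor:linear}
Let the loss be curved, and let $\tau=\eta+B_v^2/n$. Whether $z=x$ is required
or all pairs $(x,z)$ are allowed,
\begin{align*}
\frac{\Gamma_n}n\asymp\min\Big\{\tau,\ B_w\sqrt{\frac\tau n}\Big\}
\asymp\min\Big\{\eta+\frac{B_v^2}n,\ \ \frac{B_vB_w}n+B_w\sqrt{\frac\eta n}\Big\}.
\end{align*}
\end{cor}
\begin{proof}
If $k$ inputs are shattered at scale $\gamma$, then
$\gamma k\le B_v\E\norm{\sum_i\sigma_iz_i}\le B_v\sqrt k$. Every admissible
tuple therefore has $\gamma^2k\le n\tau$. The inequality
$\phi(a)\ge\kappa a^2/2$ gives $\Fit\le\gamma^2k/(2\kappa)$, and $\phi\ge0$
gives $\Fit\le\gamma B_w\sqrt k$. This proves the upper bound.

Conversely, $n$ orthonormal inputs with $z_i=x_i$ are admissible at the scale
given by $\gamma^2=\max\{\eta,B_v^2/n\}\ge\tau/2$. Take
$w=t\sum_i\sigma_ix_i/\sqrt n$ with $t=\min\{B_w,\gamma\sqrt n\}$. Then
$\Fit\ge\gamma\sqrt n\,t-t^2/2\ge\gamma\sqrt n\,t/2$.
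\end{proof}

\begin{rmk}
The distillation bound of \citet{Wang19} has order $S^2/n+S\sqrt{L_w^*/n}$.
There $L_w^*$ is the non-negative loss of the best student, and $S^2$ is its
mean squared disagreement with the teacher. For fixed positive $S$ and
$L_w^*$, this is a $1/\sqrt n$ rate. Corollary~\ref{cor:linear} shows that it
is enough to be optimistic about the teacher. If $\eta=0$ and $B_w\le B_v$,
the rate is $B_vB_w/n$ up to logarithms, whatever $S$ and $L_w^*$ are. Our
bounds are over all input distributions, whereas that work assumes identity
covariance.
\end{rmk}

\begin{rmk}
In general the rate cannot be read off from the two classes separately. Let
$\Omega$ be an infinite grid together with a blank input. Let $\cG$ contain
the $\pm1$-valued functions whose positive set lies in one row, and $\cH$
those whose positive set lies in one column. Both classes have infinite VC
dimension. But a set shattered by $\cG$ lies in a row, where each student is
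positive at most once. For the linear loss and $\eta=0$ we get $\Gamma_n\le2$,
and so $M_n=O(\Lambda^2/n)$. If the students use rows as well, then
$\Gamma_n=n$.
\end{rmk}

\section{Analysis for learning using privileged information}
\label{sec:LUPI}

Now let $\Omega=\mathcal X\times\mathcal Z$, so that the two views may be
coupled arbitrarily. The teachers depend on $z$, the students depend on $x$,
and the loss is linear. Let $s_k(\cG)$ be the supremum of the scales at which
$\cG$ shatters some $k$ points, with $s_k(\cG)=0$ if there is no such scale.

\begin{cor}\label{cor:product}
\begin{enumerate}
\item[(i)] If $\eta=0$, then
$\Gamma_n=\max_{1\le k\le n}k\,s_k(\cG)\,\Rad_k(\cH)$. In particular, if
$s_k(\cG)\asymp k^{-\alpha_\cG}$ and $\Rad_k(\cH)\asymp k^{-\alpha_\cH}$, then
\begin{align*}
\Gamma_n/n\asymp n^{-\min\{1,\ \alpha_\cG+\alpha_\cH\}}.
\end{align*}
\item[(ii)] If both classes are binary, with VC dimensions $d_\cG,d_\cH\ge1$,
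then
\begin{align*}
\frac{\Gamma_n}n\asymp\min\Big\{\tau,\ \sqrt{\frac{\tau d_\cH}n}\Big\},
\qquad\text{where }\ \tau=\min\Big\{1,\ \eta+\frac{d_\cG}n\Big\}.
\end{align*}
\end{enumerate}
\end{cor}
\begin{proof}
Admissibility does not depend on the $x_i$, and $\Fit$ does not depend on the
$z_i$. The two can be chosen independently, which gives (i).

In (ii), the largest admissible size is
$k=\min\{n,\max\{d_\cG,\lfloor\eta n\rfloor\}\}\asymp n\tau$. Since
$k\Rad_k(\cH)$ is nondecreasing in $k$, we have $\Gamma_n=k\Rad_k(\cH)$. It
remains to use the classical estimate
$\Rad_k(\cH)\asymp\min\{1,\sqrt{d_\cH/k}\}$. Its upper bound follows from
Lemma~\ref{lem:MV} and Dudley's entropy integral. Its lower bound follows by
spreading the $k$ points evenly over a shattered set.
\end{proof}

\begin{rmk}
Without a teacher, the student's rate is $n^{-\alpha_\cH}$ up to logarithms.
By (i), a teacher adds its own exponent to this one. For example, the class
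$\{g:\ g(0)=0,\ |g(j)|\le j^{-\alpha}\text{ for }j\ge1\}$ has
$s_k=k^{-\alpha}$, and linear students have $\alpha_\cH=1/2$. So every
exponent in $(1/2,1]$ is a minimax exponent, as \citet{LBSV16} anticipated.
By (ii), a perfect binary teacher helps whenever $d_\cG\ll n$, even if its
class is far larger than that of the student.
\end{rmk}

\begin{rmk}
In this setting the unlabeled term in Theorem~\ref{thm:upper} is also nearly
tight. Suppose that there is a blank input, and that some teacher has
$g(z_{+1})=1$ and $g(z_{-1})=-1$. Give the learner $m\ge n$ unlabeled inputs
in place of their distribution. Run the proof of Theorem~\ref{thm:lower} with
$n+m$ in place of $n$ and with the examples $((x_i,z_{\sigma_i}),\sigma_i)$.
The teacher $g$ is perfect, and each draw reveals at most one index and its
sign. The resulting lower bound is $c\,\Rad_m(\cH)/\log(em)$, since
$\Rad_{n+m}\ge\Rad_m/2$. The minimax rate with both sample sizes finite is
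thus $\Gamma_n/n+\Rad_m(\cH)$, up to logarithms and an additive
$\tilde O(n^{-2})$.
\end{rmk}

\section{Related work}
\label{sec:related}

We close with the earlier results that are nearest to ours, and the sources of
our tools.

For LUPI without unlabeled data, \citet{PV10} analyzed an empirical risk
minimizer that uses a class of correcting functions. \citet{SS23} corrected
that analysis and showed that its worst-case guarantee improves on the
ordinary one only if the privileged class is not much larger than the student
class. With unlabeled data, \citet{USB11} and \citet{XW24} proved upper bounds
for training a student on a teacher's predictions. \citet{BB11} and
\citet{Boix24} studied the complementary question of how many inputs are
needed when the teacher is already known.

The closest general theory is the comparative learning of \citet{HP23}. Labels
come from one class, and an unrestricted learner competes with a second class.
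They showed that learnability is governed by the largest size $d$ of a set
shattered by both, with sample complexity between order $d/\epsilon$ and
$\tilde O(d/\epsilon^2)$. The idea of measuring one class on the sets
shattered by another is theirs, as is the observation that neither class need
be learnable. For a fixed input distribution, \citet{HPR22} characterized a
related estimation problem by metric entropy, also up to powers of
$1/\epsilon$. Gaps of this size do not separate $1/n$ from $1/\sqrt n$.
\citet{BU14} separated these two rates for unrestricted learners and arbitrary
deterministic labels. In our model, $\Gamma_n$ gives the rate for each pair of
classes and each $n$.

Correcting imputed labels by held-out residuals is
classical~\citep{RRZ94}. It underlies orthogonal statistical
learning~\citep{FS23}, semiparametric analyses of distillation~\citep{DKSM21},
doubly robust self-training~\citep{Zhu23}, and prediction-powered
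inference~\citep{ABFJZ23}. Exponents add for the same reason in Monte Carlo
integration of smooth functions~\citep{Bak59}. Such analyses work with the
overall size of the teacher's error. This is adequate for upper bounds in
product situations such as Corollary~\ref{cor:product}(ii). The general
characterization needs the location of the errors, which
Lemma~\ref{lem:partition} provides.

Bagging is due to \citet{Bre96}, and \citet{Lar23} proved that it is an
optimal PAC learner. Grouping inputs by the probability that an empirical risk
minimizer errs on them appears in \citet{AHLZ24}. Multi-group learning also
controls the error on many subsets at once, for a prescribed family of
subsets~\citep{BDH26}. For curved losses, $\Fit$ is an offset Rademacher
complexity, and our symmetrization follows \citet{LRS15}. Min-max estimators
built from truncated risk differences were used by \citet{AC11}. Our lower
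bound uses a hypercube prior, as in Assouad's method. That the hardest
hypercube is nearly as hard as the whole problem is analogous to the theorem
of \citet{DLM90} on hardest rectangular subproblems in the Gaussian sequence
model.

\appendix
\section{Contraction with a quadratic penalty}
\label{sec:offset}

Clipping reduces the quadratic penalty as well as the random term, so the
usual contraction inequality does not suffice for curved losses. We show that
for symmetric convex classes the loss is only logarithmic.

We use two standard facts \citep{LT91,BLM13}. The first is Sudakov's
inequality: if $U\subset\R^k$ contains $q$ points at mutual distance at least
$t$, then $t\sqrt{\log q}\le C\,\E\sup_{u\in U}\dotp\xi u$ for a standard
Gaussian vector $\xi$. Conditioning on the $|\xi_i|$ and applying contraction,
we get for $k\le n$
\begin{align}\label{e:sudakov}
t\sqrt{\log q}\le C\sqrt\Lambda\ \E\sup_{u\in U}\dotp\sigma u .
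\end{align}
The second is concentration of Rademacher suprema: if $\norm u\le\theta$ on
$U$, then $Y=\sup_{u\in U}\dotp\sigma u$ satisfies
$\E e^{s(Y-\E Y)}\le e^{Cs^2\theta^2}$ for all $s\ge0$.

\begin{lem}\label{lem:offset}
Let $V\subset[-1,1]^k$ be symmetric and convex, with $k\le n$. Let $\gamma>0$
and $\theta\ge n^{-1/2}$ satisfy
\begin{align*}
\E\sup_{v\in V}\Big[\gamma\dotp\sigma v-\frac12\norm v^2\Big]\le\theta^2 .
\end{align*}
Let $w(u)=(w_1(u_1),\dots,w_k(u_k))$, where each $w_i$ is $1$-Lipschitz. Then,
for $\lambda=2C_0\gamma$ and $\mu=\kappa/16>0$,
\begin{align*}
\E\sup_{u\in2V}\big[\lambda\dotp\sigma{w(u)}-\mu\norm{w(u)}^2\big]
\le C\Lambda^2\theta^2 .
\end{align*}
\end{lem}
\begin{proof}
Let $W(t)=\E\sup\{\dotp\sigma v:v\in V,\ \norm v\le t\}$. The hypothesis gives
$W(\theta)\le2\theta^2/\gamma$. Since $V$ is convex and contains $0$, it
follows that $W(t)\le2\theta t/\gamma$ for $t\ge\theta$. For $u_0\in2V$, let
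$U(u_0,t)=\{u\in2V:\norm{u-u_0}\le t\}$. Each difference $u-u_0$ lies in $4V$,
so
\begin{align}\label{e:local}
\E\sup_{u\in U(u_0,t)}\dotp\sigma{u-u_0}\le4W(t)\le\frac{8\theta t}\gamma
\qquad\text{for }t\ge\theta .
\end{align}
By~\eqref{e:sudakov}, a maximal subset of $U(u_0,t)$ with mutual distances at
least $t/2$ has at most $\exp(C\Lambda\theta^2/\gamma^2)$ points. Such a
subset is a $(t/2)$-net of $U(u_0,t)$.

Start from $u_0=0$ and the smallest radius $t=2^j\theta$, $j\ge0$, that is at
least $2\sqrt n$. Then $U(0,t)=2V$ and $j\le C\Lambda$. Halving the radius $j$
times produces a $\theta$-net $\cN\subset2V$ of $2V$ with
\begin{align}\label{e:net}
\log|\cN|\le C\Lambda^2\theta^2/\gamma^2 .
\end{align}

For $u\in U(u_0,\theta)$ we have $\norm{w(u)-w(u_0)}\le\theta$, and hence
$\norm{w(u)}^2\ge\frac12\norm{w(u_0)}^2-\theta^2$. The supremum in the lemma
is therefore at most
\begin{align}\label{e:split}
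\max_{u_0\in\cN}\Big[\lambda\dotp\sigma{w(u_0)}-\frac\mu2\norm{w(u_0)}^2\Big]
+\lambda\max_{u_0\in\cN}Y(u_0)+\mu\theta^2,
\end{align}
where $Y(u_0)=\sup_{u\in U(u_0,\theta)}\dotp\sigma{w(u)-w(u_0)}$.

For every fixed vector $a$, the inequality $\cosh t\le e^{t^2/2}$ gives
\begin{align*}
\E\exp\Big(\frac\mu{\lambda^2}\Big[\lambda\dotp\sigma a-\frac\mu2\norm a^2\Big]\Big)\le1 .
\end{align*}
So the first maximum in~\eqref{e:split} has expectation at most
$(\lambda^2/\mu)\log|\cN|$. By contraction and~\eqref{e:local}, we have
$\E Y(u_0)\le8\theta^2/\gamma$. Concentration then gives
\begin{align*}
\E\max_{u_0\in\cN}Y(u_0)\le\frac{8\theta^2}\gamma+C\theta\sqrt{\log|\cN|}.
\end{align*}
Substituting these bounds,~\eqref{e:net} and $\lambda=2C_0\gamma$
into~\eqref{e:split} proves the lemma.
\end{proof}

\end{document}
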